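\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\pb}{\mathscr P}
\newcommand{\law}{\mathscr L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The number of actions mixed by optimal feedback controls\\ for McKean-Vlasov problems with terminal interaction on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many actions an optimal Markovian feedback control may have to mix. The state is a diffusion on the torus $\T^d$ with additive Brownian noise and controlled drift, the action set is compact, the data are continuous, and the law of the state enters only through the terminal cost. The answer is exactly $d$. For $d\ge2$ we construct a problem with $C^\infty$ data in which every optimal feedback mixes $d$ actions on a set of nearly full measure, and we prove that $d$ actions always suffice. If the action set is finite and the drift and running cost depend only on the action, then a strict optimal feedback exists in every dimension. No convexity is assumed.
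\end{abstract}

\section{Introduction}

In a McKean-Vlasov control problem, a planner steers the distribution of a large population by prescribing the behaviour of a typical member; see \cite{CD}. Without convexity, the general existence theorems produce relaxed feedback controls, which prescribe a mixture of actions at each time and position. We study how much of this mixing is needed.

Consider the controlled SDE on $\T^d=\R^d/\Z^d$
\begin{equation}\label{sde}
\mathrm dX_t=b(t,X_t,F_t(X_t))\dd t+\mathrm dW_t,\qquad \law_{X_0}=\mu .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $\law_\xi$ is the law of $\xi$, and $F_t(x)$ is a probability measure on a compact action set $U$. Functions of the action are extended to measures by integration. The cost and the value are
\begin{equation}\label{cost}
J(\mu;F)=\E\int_0^Tf(t,X_t,F_t(X_t))\dd t+g(\law_{X_T}),\qquad V(\mu)=\inf_FJ(\mu;F),
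\end{equation}
where $g$ is a continuous, in general nonlinear, function of the terminal law.

For McKean-Vlasov equations on $\R^d$ with nondegenerate uncontrolled noise, Shao \cite[Theorem 3.3]{Shao} states the existence of an optimal relaxed feedback for which uniqueness in law holds. Lacker \cite[Theorem 2.3]{La} obtains a strict optimal feedback, that is, one with values in the Dirac measures, under the Filippov-Roxin convexity condition. In the absence of convexity, a pointwise application of Carath\'eodory's theorem reduces an optimal feedback to one that mixes at most $d+1$ actions. There are reasons to hope for a single action. If $g$ is linear, the Bellman equation provides a strict optimal feedback \cite{FR}. Convexity is also unnecessary for finite dimensional systems that are linear in the state \cite{LaS,Neu}, and for nonatomic Markov decision processes with finitely many criteria \cite{FP}. A nonlinear $g$, however, can impose infinitely many constraints on the terminal law.

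Our purpose is to find how far the conclusion of \cite{Shao} can be strengthened in this direction. On $\R^d$, a short example that exploits the unboundedness of the space shows that $d+1$ cannot be lowered (Remark \ref{whole}). On the torus that mechanism is absent, and we prove the following for \eqref{sde}--\eqref{cost} with continuous data.
\begin{itemize}
\item For $d\ge2$, there are problems in which every optimal feedback mixes $d$ actions on a set of nearly full measure (Theorem \ref{lower}). One may take $U$ to be a ball, $b(t,x,a)=a$, $f\in C^\infty$, and $g$ convex and quadratic. Alternatively, $U$ may have $d$ elements, with $b$ continuous and arbitrarily close to a drift independent of $(t,x)$.
\item This lower bound is sharp: some optimal feedback always mixes at most $d$ actions (Theorem \ref{upper}). In particular, on the circle there is always a strict one.
\item If $b$ and $f$ depend only on the action and $U$ is finite, there is a strict optimal feedback in every dimension (Theorem \ref{strict}). For $d=2$ and $f=0$, the set $U$ may be any compact set.
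\end{itemize}

The examples rest on the fact that the gradient of a periodic solution of the heat equation can follow an arbitrary field of lines, up to a small angle and outside a small set. The solution is a chain of modes that dominate one after another, a device familiar from counterexamples to unique continuation such as \cite{Me}.

The two existence theorems use observability from sets of positive measure. Its connection with bang-bang properties is well known for heat equations with additive control \cite{MS,PW}. For time-dependent coefficients, observability was proved in \cite{PW} for the product of a measurable set of times and an open set, and in \cite{EMZ} for general measurable sets and analytic coefficients. Bounded space-time potentials were recently treated by Zhu \cite{Zhu} in one dimension and by Wang and Zhang \cite{WZ}. We need a bounded measurable drift, and also observation of the gradient alone, so we include a proof. It averages Poon's frequency function \cite{Po} over its centre; the idea that the frequency must drop at most points comes from Logunov and Malinnikova \cite{LM}. In Theorem \ref{strict} we select the control by a secondary variational problem, as is done for the Monge problem with crystalline norms \cite{AKP}.

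Section 2 sets up the problem. Section 3 constructs the examples. Section 4 proves the two existence theorems, and Section 5 proves the observability inequality on which they rely.

\section{Framework}

Let $Q=[0,T]\times\T^d$. We write $|E|$ for the Lebesgue measure of $E$, $\pb(\cdot)$ for the set of probability measures, and $P_t=e^{t\Delta/2}$. A measure is identified with its density when it has one. Let $\mathcal W=\bigcap_{1<p<\infty}W^{1,2}_p(Q)$, where $W^{1,2}_p$ is the Sobolev space with one derivative in time and two in space. The set $U$ is a compact subset of a Euclidean space. We use two conditions.
\begin{itemize}
\item[(A1)] The functions $b:Q\times U\to\R^d$ and $f:Q\times U\to\R$ are continuous, and $g:\pb(\T^d)\to\R$ is weakly continuous.
\item[(A2)] The functions $b$ and $f$ depend only on the action. Moreover, either $U$ is finite, or $d=2$ and $f=0$.
\end{itemize}
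Condition (A1) is always in force, and $M=\sup|b|$.

\begin{definition}
A \emph{feedback control} is a Borel map $F:Q\to\pb(U)$. It \emph{mixes at most $m$ actions} if each $F_t(x)$ is supported by at most $m$ points. It is \emph{strict} if $m=1$, and \emph{optimal} if $J(\mu;F)=V(\mu)$.
\end{definition}

By Girsanov's theorem, \eqref{sde} has a weak solution, unique in law, for every feedback control. Thus the well-posedness required in \cite[Definition 2.1]{Shao} is automatic here.

Fix $\mu\in\pb(\T^d)$. For a Borel drift $\beta:Q\to\R^d$ with $|\beta|\le M$, let $\rho^\beta_t$ be the density at time $t>0$ of the corresponding diffusion. For $\varphi\in C^\infty(\T^d)$, let $u^{\beta,\varphi}\in\mathcal W$ be the solution of
\begin{equation}\label{back}
\partial_tu+\tfrac12\Delta u+\beta\cdot\nabla u=0,\qquad u(T)=\varphi .
\end{equation}
We recall some standard facts.

\begin{lemma}\label{basic}
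\begin{itemize}
\item[(i)] The density $\rho^\beta$ is the unique solution in $L^\infty(0,T;L^1(\T^d))$ of
\begin{equation}\label{duh}
\rho_t=P_t\mu-\int_0^t\dive P_{t-s}(\beta\rho)_s\dd s .
\end{equation}
For each $\delta>0$, it is bounded above and below by positive constants on $[\delta,T]\times\T^d$.
\item[(ii)] For $u\in\mathcal W$,
\[
\int u(T)\rho^\beta_T-\int u(0)\dd\mu=\int_Q\big(\partial_tu+\tfrac12\Delta u+\beta\cdot\nabla u\big)\rho^\beta .
\]
\item[(iii)] If $|\beta_n|\le M$ and $\beta_n\to\beta$ weakly$^*$ in $L^\infty$, then $u^{\beta_n,\varphi}\to u^{\beta,\varphi}$ uniformly together with the spatial gradients, and $\rho^{\beta_n}_t\to\rho^\beta_t$ in $L^1$ for each $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (ii) is the It\^o-Krylov formula \cite{Kr}, and it implies \eqref{duh}. Uniqueness follows from $\|\nabla P_t\|_{L^1\to L^1}\le Ct^{-1/2}$ and Gronwall's lemma. The bounds in (i) are Aronson's estimates \cite{Ar}.

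In (iii), the functions $u^{\beta_n,\varphi}$ are bounded in every $W^{1,2}_p$. Hence they and their gradients are precompact in $C(Q)$, and every limit solves \eqref{back}. Using (ii) with $t$ in place of $T$, we get weak convergence of $\rho_t^{\beta_n}$. By \eqref{duh} these densities are equicontinuous in $L^1$ under translations, so the convergence is strong.
\end{proof}

It is convenient to optimize over drifts. Let $K(t,x)$ be the convex hull of $b(t,x,U)$, and put
\[
L(t,x,v)=\min\{f(t,x,\alpha);\ \alpha\in\pb(U),\ b(t,x,\alpha)=v\},
\]
with $L=+\infty$ for $v\notin K(t,x)$. The function $L$ is lower semicontinuous, convex in $v$, and bounded where it is finite. Let $\mathscr D$ be the weakly$^*$ compact set of drifts with $\beta(t,x)\in K(t,x)$ a.e., and set
\[
I(\beta)=\int_QL(t,x,\beta(t,x))\,\rho^\beta_t(x)\dd x\dd t .
\]
By measurable selection, $I(\beta)$ is the least running cost of a feedback control with drift $\beta$. We identify $\beta$ with the pair $(\rho^\beta,\beta\rho^\beta)$, and denote the set of these pairs by $\mathscr A$. Convexity will always refer to the pairs.

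\begin{lemma}\label{compact}
The set $\mathscr A$ is convex and weakly compact in $L^1(Q;\R^{1+d})$. On $\mathscr A$, the terminal law is affine and continuous, and $I$ is convex and lower semicontinuous.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}, the map $\beta\mapsto(\rho^\beta,\beta\rho^\beta)$ is a continuous injection of $\mathscr D$, hence a homeomorphism onto $\mathscr A$. A convex combination $(\rho,j)$ of two pairs satisfies $j/\rho\in\mathscr D$ and solves \eqref{duh} with this drift. So it belongs to $\mathscr A$, and \eqref{duh} shows that the terminal law is affine. Convexity of $I$ follows from that of $(\rho,j)\mapsto\rho L(t,x,j/\rho)$.

If $\beta_n\to\beta$ in $\mathscr D$, then $\int_QL(\beta_n)(\rho^{\beta_n}-\rho^\beta)\to0$. Also $\liminf\int_QL(\beta_n)\rho^\beta\ge I(\beta)$, by the lemmas of Mazur and Fatou. This gives lower semicontinuity.
\end{proof}

In particular, an optimal feedback control exists. For a terminal law $\nu$ that is reached by some feedback, let $\mathscr M_\nu\subset\mathscr A$ be the set of minimizers of $I$ subject to $\rho_T^\beta=\nu$. This set is nonempty, convex and compact.

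\section{Optimal Feedback Controls That Mix $d$ Actions}

This section contains the lower bound. The terminal cost will be
\begin{equation}\label{gnu}
g_\nu(m)=\sum_{\xi\in2\pi\Z^d}e^{-|\xi|^2}\Big|\int e^{i\xi\cdot x}\,(m-\nu)(\mathrm dx)\Big|^2 .
\end{equation}
It is convex, Lipschitz for the $L^1$-Wasserstein distance, and vanishes only at $\nu$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and let $e_0=0$.

\begin{theorem}[$d$ actions are needed]\label{lower}
Let $d\ge2$ and $0<\eps<\frac12$. There are a compact set $E\subset Q$ with $|Q\setminus E|<\eps$ and data $(U,b,f)$ of each of the two types
\begin{itemize}
\item[(a)] $U=\{0,\dots,d-1\}$, $b$ is continuous with $|b(t,x,i)-e_i|\le\eps$, and $f(\cdot,\cdot,i)\in C^\infty(Q)$;
\item[(b)] $U$ is a closed ball in $\R^d$, $b(t,x,a)=a$, and $f\in C^\infty(Q\times U)$,
\end{itemize}
with the following property. For every $\mu\in\pb(\T^d)$ there is $\nu$ such that, for $g=g_\nu$, every optimal feedback control is the uniform distribution on $d$ distinct actions at almost every point of $E$.
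\end{theorem}

\begin{proof}
The proof has three steps.

\smallskip\noindent\textbf{Step 1}. Let $\mathcal H$ be the space of smooth solutions of $\partial_tu+\frac12\Delta u=0$ on $Q$. We construct $E$ and continuous vector fields $\theta_1,\dots,\theta_{d-1}$ on $Q$, with $|\theta_i-e_i|\le\eps$, such that
\begin{equation}\label{dense}
\big\{(\theta_i\cdot\nabla u)_{1\le i<d}\big|_E;\ u\in\mathcal H\big\}\quad\text{is dense in }C(E;\R^{d-1}).
\end{equation}
Let $(h^n)_{n\ge1}$ list a countable dense subset of $C(Q;\R^{d-1})$, each element appearing infinitely often. Put $\theta^0_i=e_i$. Suppose that continuous fields $\theta^{n-1}_i$ and functions $u_1,\dots,u_{n-1}\in\mathcal H$ have been chosen, and set
\[
\eta_n=\eps\,2^{-n-2}\Big(1+\sum_{j<n}\|\nabla u_j\|_\infty\Big)^{-1}.
\]
There are only $d-1$ fields $\theta_i^{n-1}$, so some Borel unit vector field is orthogonal to all of them. Apply Lemma \ref{direction} below to this field, with time reversed. We obtain $u_n\in\mathcal H$ and a compact set $E_n$, with $|Q\setminus E_n|\le\eps2^{-n-1}$, on which
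\[
\nabla u_n\ne0,\qquad|\theta_i^{n-1}\cdot\nabla u_n|\le\eta_n|\nabla u_n| .
\]
After multiplying $u_n$ by a large constant, we also have $|h_i^n|\le\eta_n|\nabla u_n|$ on $E_n$. The field
\[
c^n_i=\big(h_i^n-\theta_i^{n-1}\cdot\nabla u_n\big)\frac{\nabla u_n}{|\nabla u_n|^2}
\]
is then continuous on $E_n$ and bounded by $2\eta_n$. Extend it continuously to $Q$ with the same bound, and put $\theta_i^n=\theta_i^{n-1}+c_i^n$. Thus $\theta_i^n\cdot\nabla u_n=h_i^n$ on $E_n$.

The fields $\theta^n_i$ converge uniformly to fields $\theta_i$ with $|\theta_i-e_i|\le\eps$. The set $E=\bigcap_nE_n$ satisfies $|Q\setminus E|<\eps$, and on $E$ we have
\[
|\theta_i\cdot\nabla u_n-h_i^n|\le\sum_{m>n}2\eta_m\|\nabla u_n\|_\infty\le2^{-n}.
\]
This proves \eqref{dense}.

\smallskip\noindent\textbf{Step 2}. We define the control problems. Put $\theta_0=0$; the vectors $\theta_0,\dots,\theta_{d-1}$ are distinct at every point. In case (a), let $b(t,x,i)=\theta_i(t,x)$ and
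\[
Z=(Q\times\{0\})\cup(E\times U).
\]
In case (b), let $U$ be the ball of radius $2$ about the origin and
\[
Z=(Q\times\{0\})\cup\{(t,x,\theta_i(t,x));\ (t,x)\in E,\ 1\le i<d\}.
\]
In both cases $Z$ is closed, so it is the zero set of a smooth function $f\ge0$. Outside $E$, the only action of zero cost has drift $0$. On $E$ there are exactly $d$ actions of zero cost, with drifts $\theta_0,\dots,\theta_{d-1}$.

Let $F^*_t(x)$ be uniform on the actions of zero cost at $(t,x)$. Let $\rho^*$ be the density of the controlled process, and take $\nu=\rho_T^*$. Then $V(\mu)=J(\mu;F^*)=0$.

\smallskip\noindent\textbf{Step 3}. Let $F$ be optimal, with density $\rho$. Then $\rho_T=\nu$. Since $\rho>0$, the control $F$ uses only actions of zero cost almost everywhere. Let $p_0,\dots,p_{d-1}$ be their weights on $E$. Applying Lemma \ref{basic}(ii) to both controls gives
\[
\sum_{i=1}^{d-1}\int_E(\theta_i\cdot\nabla u)\big(p_i\rho-\rho^*/d\big)=0,\qquad u\in\mathcal H .
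\]
By \eqref{dense}, $p_i\rho=\rho^*/d$ a.e.\ on $E$ for $1\le i<d$. Hence the two controls have the same flux $\beta\rho$, and \eqref{duh} gives $\rho=\rho^*$. Therefore $p_i=1/d$ a.e.\ on $E$ for $i\ge1$, and so also for $i=0$.
\end{proof}

\begin{lemma}\label{direction}
Let $\omega$ be a Borel unit vector field on $Q$ and let $\eta>0$. There is a smooth solution of $\partial_tu=\frac12\Delta u$ on $Q$ such that, outside a set of measure at most $\eta$,
\[
\nabla u\ne0\quad\text{and}\quad\dist(\nabla u,\R\omega)\le\eta|\nabla u| .
\]
\end{lemma}

\begin{proof}
By uniform approximation, we may assume that $\omega=\omega_j$ on $A_j$, where $A_1,\dots,A_J$ is a Borel partition of $Q$ and the $\omega_j$ are unit vectors. Fix a small $\kappa>0$. Choose real trigonometric polynomials $q_j(t,\cdot)$, with coefficients polynomial in $t$, such that
\begin{equation}\label{qj}
\sum_j|q_j-\mathbf 1_{A_j}|\le\kappa\quad\text{outside a set of measure at most }\kappa .
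\end{equation}
For $N\ge1$, choose $\xi_j(N)\in2\pi\Z^d$ with $|\xi_j(N)-N\omega_j|\le\pi\sqrt d$. For $s,t\in[0,T]$ define
\[
h_{N,s}(t,\cdot)=e^{(t-s)(\Delta+N^2)/2}\Big[\frac1N\sum_jq_j(s,x)\sin(\xi_j(N)\cdot x)\Big].
\]
This makes sense also for $t<s$, because the bracket is a trigonometric polynomial. Its frequencies $\xi$ satisfy $\big||\xi|^2-N^2\big|\le CN$, and the Fourier coefficients of its gradient have absolute sum at most $C$. Consequently there is $B$, independent of $N,s,t$, such that
\begin{gather}
|\nabla h_{N,s}(t,x)|\le Be^{BN|t-s|},\label{h1}\\
\Big|\nabla h_{N,s}(t,x)-\sum_jq_j(t,x)\cos(\xi_j(N)\cdot x)\,\omega_j\Big|\le B\big(N^{-1}+e^{BN|t-s|}-1\big).\label{h2}
\end{gather}
Choose $\delta\in(0,1)$ with $B(\delta+e^{B\delta}-1)\le\kappa$. Let $A\ge\max(2B,1/\delta,4\sqrt d)$ be a large number, and put
\[
N_m=Am,\qquad s_1=T,\qquad s_{m+1}=s_m-\delta/N_m,\qquad I_m=[s_{m+1},s_m].
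\]
The harmonic series diverges. So, however large $A$ is, there is a first $m_0$ for which $I_1,\dots,I_{m_0}$ cover $[0,T]$. Let $l$ be a continuous function with slope $-N_m^2/2$ on $I_m$, and let $l_m$ be the affine function that equals $l$ on $I_m$. Then
\[
u=\sum_{m=1}^{m_0}e^{l_m(t)}h_{N_m,s_m}
\]
solves the heat equation.

Let $t\in I_m\cap[0,T]$ be at distance at least $\kappa|I_m|$ from both ends of $I_m$. For $m'\ne m$, let $\Gamma$ be the interval between $t$ and $I_{m'}$. Since $|N_i^2-N_{m'}^2|\ge A(N_i+N_{m'})$ for $i\ne m'$,
\[
l(t)-l_{m'}(t)=\frac12\sum_i|N_i^2-N_{m'}^2|\,|I_i\cap\Gamma|
\ge\frac{A\delta}2\big(|m-m'|-1+\kappa\big)+\frac A2N_{m'}|\Gamma| .
\]
Also $N_{m'}|t-s_{m'}|\le N_{m'}|\Gamma|+\delta$. Hence \eqref{h1} gives
\begin{equation}\label{tail}
\sum_{m'\ne m}e^{l_{m'}(t)-l(t)}|\nabla h_{N_{m'},s_{m'}}(t,x)|\le2Be^{B\delta}\sum_{i\ge0}e^{-A\delta(i+\kappa)/2}\le\kappa,
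\end{equation}
once $A$ is large enough.

Discard the times not just considered, the exceptional set in \eqref{qj}, and the points with $t\in I_m$ and $|\cos(\xi_j(N_m)\cdot x)|<\sqrt\kappa$ for some $j$. Since $\xi_j(N_m)\ne0$, the discarded measure is at most $2\kappa(T+1)+\kappa+JT\sqrt\kappa$. At the remaining points, \eqref{qj}, \eqref{h2} and \eqref{tail} show that
\[
|e^{-l}\nabla u-c\,\omega|\le3\kappa\quad\text{for some number $c$ with }|c|\ge\sqrt\kappa .
\]
The lemma follows by taking $\kappa$ small.
\end{proof}

\begin{remark}
The data of type (a) satisfy the periodic versions of hypotheses (H3) and (H4) of \cite{Shao}, and those of type (b) satisfy the periodic versions of all of (H1)--(H4). The infimum over strict feedback controls still equals $V(\mu)$. Indeed, the pair $(b,f)$ evaluated at any feedback is a weak$^*$ limit of such pairs evaluated at strict feedbacks, and Lemma \ref{basic}(iii) applies. What fails in Theorem \ref{lower} is attainment.
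\end{remark}

\begin{remark}\label{whole}
On $\R^d$, with $d\ge1$, one can force $d+1$ actions by the Runge property of the heat equation (cf.\ \cite{Jo}). Let $S=C_0\times\dots\times C_d$ be a product of Cantor sets of positive measure, with $C_0\subset(0,T)$. Take $U=\{e_0,\dots,e_d\}$, $b=a$ and $f=|a|^2h(t,x)$, where $h\ge0$ is smooth, constant near infinity, and has zero set $S$. Let $F^*$ be uniform on $U$ at points of $S$, and equal to $\delta_0$ elsewhere. Let $g$ be the bounded Lipschitz distance to its terminal law.

For an optimal $F$, let $z$ and $w$ be the differences between the densities and between the fluxes of $F$ and $F^*$. Then $w$ is supported in $S$ and $z_T=0$. For complex $\zeta$, the spatial Fourier transforms therefore satisfy
\[
\hat z_t(\zeta)=-i\int_0^te^{-(t-s)\zeta\cdot\zeta/2}\,\zeta\cdot\hat w_s(\zeta)\dd s
=i\int_t^Te^{-(t-s)\zeta\cdot\zeta/2}\,\zeta\cdot\hat w_s(\zeta)\dd s .
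\]
In one of the two integrals the exponential has modulus at most one. So $z_t$ has compact support, by the Paley-Wiener theorem. For $t\notin C_0$ it is also real analytic, hence zero. By continuity in $t$ we get $z=0$, and thus $\dive w=0$. Test this equation with functions equal to $x_i$ near a relatively open and closed part of $S$, and to $0$ near the rest of $S$. This gives $w=0$, so $F=F^*$ a.e.
\end{remark}

\section{Existence of Optimal Feedback Controls with Few Actions}

We now show that Theorem \ref{lower} is sharp, and that type (a) cannot occur with data independent of $(t,x)$. Both proofs use the next lemma, which is proved in Section 5. We write $\bar u(t)=\int u(t,x)\dd x$, $\nabla^0u=u$ and $\nabla^1u=\nabla u$.

\begin{lemma}\label{obs}
Let $k\in\{0,1\}$ and $0\le t_1<T$, and let $E\subset[t_1,T]\times\T^d$ have positive measure. There is $C=C(d,M,T,t_1,E)$ such that, for every Borel drift with $|\beta|\le M$ and every $\varphi\in C^\infty(\T^d)$, the function $u=u^{\beta,\varphi}$ satisfies
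\[
\|u(t_1)-k\bar u(t_1)\|_{L^2(\T^d)}\le C\int_E|\nabla^ku| .
\]
\end{lemma}

\subsection{General coefficients}

\begin{theorem}[$d$ actions suffice]\label{upper}
Assume \textup{(A1)} and let $\mu\in\pb(\T^d)$. For every feedback control, there is one that mixes at most $d$ actions, has the same terminal law, and has no larger running cost. In particular, some optimal feedback control mixes at most $d$ actions.
\end{theorem}

\begin{proof}
Let $\nu$ be the given terminal law. By the Krein-Milman theorem, $\mathscr M_\nu$ has an extreme point $(\rho,\beta\rho)$.

\smallskip\noindent\textbf{Step 1}. We show that every set $E\subset Q$ of positive measure carries a bounded vector field $w\ne0$ such that
\begin{equation}\label{annih}
\int_Ew\cdot\nabla u^{\beta,\varphi}=0\quad\text{for all }\varphi\in C^\infty(\T^d).
\end{equation}
Choose $t_1$ so that $E_1=E\cap\{t<t_1\}$ and $E_2=E\cap\{t>t_1\}$ both have positive measure. The energy estimate and Lemma \ref{obs} with $k=1$ give, for $u=u^{\beta,\varphi}$,
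\[
\int_{E_1}|\nabla u|\le C\|u(t_1)-\bar u(t_1)\|_{L^2}\le C'\int_{E_2}|\nabla u| .
\]
So these gradients are not dense in $L^1(E;\R^d)$, and the Hahn-Banach theorem provides $w$.

\smallskip\noindent\textbf{Step 2}. We claim that, for a.e.\ $(t,x)$, there is no ball around $\beta(t,x)$ on which $L(t,x,\cdot)$ is finite and affine. For a given radius $\delta$, the set where such a ball exists is measurable, since it is described by $L(\beta+v)+L(\beta-v)=2L(\beta)$ for all rational $v$ with $|v|<\delta$. If the claim fails, there are $\delta>0$ and a set $E\subset[\delta,T]\times\T^d$ of positive measure on which radius $\delta$ works.

Take $w$ from Step 1, extended by zero, and let $z$ be the bounded solution of
\[
\partial_tz=\tfrac12\Delta z-\dive(\beta z+w),\qquad z_0=0 .
\]
It vanishes for $t\le\delta$. By duality, $\int z_T\varphi=\int_Ew\cdot\nabla u^{\beta,\varphi}$, so $z_T=0$ by \eqref{annih}. For small $\eps>0$, put
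\[
\rho_\pm=\rho\pm\eps z,\qquad\beta_\pm=\beta\pm\eps w/\rho_\pm .
\]
By Lemma \ref{basic}(i), we have $\rho_\pm>0$, $|\beta_\pm-\beta|<\delta$ and $\rho_\pm=\rho^{\beta_\pm}$. Thus $\beta_\pm\in\mathscr D$, and both drifts lead to $\nu$. By the choice of $E$,
\[
L(\beta_+)\rho_++L(\beta_-)\rho_-=2L(\beta)\rho .
\]
So both minimize $I$ subject to the terminal law $\nu$. The corresponding pairs are distinct and have midpoint $(\rho,\beta\rho)$, contradicting extremality.

\smallskip\noindent\textbf{Step 3}. Fix a point $(t,x)$ at which the claim holds. By Carath\'eodory's theorem, the minimum defining $L(t,x,\beta(t,x))$ is attained by a measure with finite support. Take one with the fewest atoms $a_1,\dots,a_m$. The vectors $b(t,x,a_i)$ are affinely independent. Otherwise we could move the weights along an affine relation, without increasing the cost, until one of them vanishes.

Suppose that $m=d+1$. Then $\beta(t,x)$ is interior to the simplex spanned by these vectors. On this simplex, $L$ is at most the affine interpolation of the values $f(t,x,a_i)$, with equality at $\beta(t,x)$. By convexity, equality holds throughout the simplex, contrary to Step 2. Hence $m\le d$. A measurable selection of the weights and actions gives the required feedback control.
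\end{proof}

\subsection{Coefficients depending only on the action}

A mixture of two actions can be perturbed in only one direction, so Step 1 above does not apply to it. Under (A2) we use instead that a directional derivative of a solution of the Bellman equation solves a scalar linear equation.

\begin{theorem}[Existence of strict optimal feedback]\label{strict}
Assume \textup{(A1)} and \textup{(A2)}, and let $\mu\in\pb(\T^d)$. For every feedback control, there is a strict one with the same terminal law and no larger running cost. In particular, a strict optimal feedback control exists.
\end{theorem}

\begin{proof}
Now $K$ and $L$ do not depend on $(t,x)$. Call $v\in K$ \emph{pure} if $v=b(a)$ and $L(v)=f(a)$ for some $a\in U$. Let $\nu$ be the given terminal law, and put $\psi(x)=\sum_{i=1}^d\cos(2\pi x_i)$. Let $(\rho,\beta\rho)$ maximize $\int_Q\psi\rho$ over $\mathscr M_\nu$. By measurable selection, it suffices to prove that $\beta(t,x)$ is pure a.e.

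\smallskip\noindent\textbf{Step 1}. There is a countable set of pairs $(e,c)\in(\R^d\setminus\{0\})\times\R$ such that every $v\in K$ that is not pure satisfies
\begin{equation}\label{edge}
L(v+e)\le L(v)+c,\qquad L(v-e)\le L(v)-c
\end{equation}
for one of them. If $U$ is finite, a minimizing measure for $L(v)$ charges two actions $a,a'$ with $b(a)\ne b(a')$. We then take a small positive rational multiple of $(b(a)-b(a'),f(a)-f(a'))$. If $d=2$ and $f=0$, the extreme points of $K$ are pure. Any other point is interior to $K$, or to one of the at most countably many maximal segments of $\partial K$. So countably many vectors $e$ suffice, with $c=0$.

Suppose that $\beta$ is not pure a.e. Then there are one pair $(e,c)$, a number $\delta>0$, and a set $E\subset[\delta,T]\times\T^d$ of positive measure on which $v=\beta(t,x)$ satisfies \eqref{edge}.

\smallskip\noindent\textbf{Step 2}. We construct approximate Lagrange multipliers. For $\varphi\in C^\infty(\T^d)$ and $\lambda\ge0$, put
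\[
\Lambda_{\varphi,\lambda}(\beta')=\int_Q\psi\rho^{\beta'}+\int\varphi\,(\rho_T^{\beta'}-\nu)-\lambda\big(I(\beta')-I(\beta)\big).
\]
This function is affine in $(\varphi,\lambda)$, and is concave and upper semicontinuous on $\mathscr A$ by Lemma \ref{compact}. Its infimum over $(\varphi,\lambda)$ equals $\int_Q\psi\rho^{\beta'}$ on $\mathscr M_\nu$, and $-\infty$ elsewhere. The minimax theorem \cite{Si} therefore gives $(\varphi_n,\lambda_n)$ such that
\begin{equation}\label{minimax}
\max_{\beta'\in\mathscr D}\Lambda_{\varphi_n,\lambda_n}(\beta')-\Lambda_{\varphi_n,\lambda_n}(\beta)\longrightarrow0 .
\end{equation}
The function $H_n(p)=\max_{v\in K}(v\cdot p-\lambda_nL(v))$ is $M$-Lipschitz. Let $u_n\in\mathcal W$ solve
\begin{equation}\label{hjb}
\partial_tu_n+\tfrac12\Delta u_n+H_n(\nabla u_n)+\psi=0,\qquad u_n(T)=\varphi_n .
\end{equation}
By Lemma \ref{basic}(ii), $\Lambda_{\varphi_n,\lambda_n}(\beta')$ equals a constant minus
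\[
D_n(\beta')=\int_Q\big(H_n(\nabla u_n)-\beta'\cdot\nabla u_n+\lambda_nL(\beta')\big)\rho^{\beta'} .
\]
The integrand is nonnegative, and it vanishes when $\beta'$ is a measurable maximizer in the definition of $H_n(\nabla u_n)$. Hence \eqref{minimax} says that $D_n(\beta)\to0$. Put $w_n=e\cdot\nabla u_n-\lambda_nc$. Inserting $v=\beta\pm e$ in the definition of $H_n$ shows that the integrand of $D_n(\beta)$ is at least $|w_n|\rho$ on $E$. Since $\rho$ is bounded below there,
\begin{equation}\label{small}
\int_E|w_n|\longrightarrow0 .
\end{equation}

\smallskip\noindent\textbf{Step 3}. Differentiate \eqref{hjb} in the direction $e$. The derivative of $H_n(\nabla u_n)$ is bounded in modulus by $M|\nabla w_n|$. Thus $w_n\in\mathcal W$, and
\begin{equation}\label{lin}
\partial_tw_n+\tfrac12\Delta w_n+B_n\cdot\nabla w_n=-e\cdot\nabla\psi
\end{equation}
for a Borel field with $|B_n|\le M$. Write $w_n=w_n'+w_n''$, where $w_n'$ solves \eqref{lin} with zero terminal value and $w_n''$ solves the homogeneous equation. The sequence $w_n'$ is bounded in $W^{1,2}_2(Q)$. So $\int_E|w_n''|$ is bounded, by \eqref{small}.

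Choose $t_2<t_1$ such that $E'=E\cap\{t<t_2\}$ and $E\cap\{t>t_1\}$ have positive measure. Lemma \ref{obs} with $k=0$, whose constant does not depend on $B_n$, bounds $w_n''(t_1)$ in $L^2$. By the energy estimates, $w_n$ is then bounded in $W^{1,2}_2([0,t_2]\times\T^d)$. A subsequence converges weakly in this space to some $w$, with strong $L^2$ convergence of the functions and their gradients. From \eqref{lin} and \eqref{small} we obtain
\[
\big|\partial_tw+\tfrac12\Delta w+e\cdot\nabla\psi\big|\le M|\nabla w|\quad\text{a.e.},\qquad w=0\quad\text{a.e.\ on }E' .
\]
Weak derivatives vanish a.e.\ on level sets. So $\partial_tw$ and $\nabla w$, and then $\Delta w$, vanish a.e.\ on $E'$. It follows that $e\cdot\nabla\psi=0$ a.e.\ on $E'$. This is impossible, because $e\cdot\nabla\psi$ is a nonzero trigonometric polynomial.
\end{proof}

\begin{remark}
The existence assertions of both theorems fail if the running cost may depend on the law. Take $d=1$, $U=\{-1,1\}$, $b=a$, $\mu=\delta_0$ and $g=0$, and let the running cost be the Wasserstein distance between $\law_{X_t}$ and $P_t\mu$. An optimal control has $\rho_t=P_t\mu$, so $\beta\rho$ is constant in $x$ for a.e.\ $t$. This excludes $|\beta|=1$.

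We do not know whether Theorem \ref{strict} holds for all compact $U$ when $b$ and $f$ depend only on the action. Nor do we know whether $b$ can be smooth in Theorem \ref{lower}(a).
\end{remark}

\section{Proof of the Observability Inequality}

We first prove an uncertainty estimate in Gaussian space. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. The operator $\mathcal N=-\Delta+y\cdot\nabla$ has spectrum $\{0,1,2,\dots\}$. Let $\Phi\ne0$ be smooth and bounded, with bounded derivatives, and put
\begin{equation}\label{freq}
n=\frac{\|\nabla\Phi\|_\gamma^2}{\|\Phi\|_\gamma^2},\qquad\sigma=\frac{\|(\mathcal N-n)\Phi\|_\gamma}{\|\Phi\|_\gamma}.
\end{equation}
By the spectral theorem, $\sigma\ge\dist(n,\Z)$. Let $m$ be the mean of the probability measure $\Phi^2\gamma/\|\Phi\|_\gamma^2$, and let $v$ be the integral of $|y-m|^2$ against this measure.

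\begin{lemma}\label{uncert}
There is $\delta_0=\delta_0(d)>0$ with the following property. If $k\in\{0,1\}$, $n\ge k+\frac14$ and $\sigma^2\le\delta_0(1+n)^{1/3}$, then $v\ge d+2k+1$.
\end{lemma}

\begin{proof}
Assume $\|\Phi\|_\gamma=1$ and $\delta_0\le1$, and suppose that $v<d+2k+1\le d+3$. Let $\Psi$ be $\Phi$ times the square root of the Gaussian density. It is a Schwartz function, and
\[
-\Delta\Psi+\tfrac14|y|^2\Psi=\lambda\Psi+h,\qquad\lambda=n+\tfrac d2,\qquad\|h\|_2=\sigma,\qquad\int h\Psi=0 .
\]
Put $p=\|\nabla\Psi\|_2^2$, $B=\big\||y-m|\nabla\Psi\big\|_2$ and $D=\big\||y|\,|y-m|\Psi\big\|_2$. Test the equation in turn with $\Psi$, with $\nabla\Psi$, with $(y-m)\cdot\nabla\Psi+\frac d2\Psi$, and with $|y-m|^2\Psi$. This gives
\begin{align}
\lambda&=p+\tfrac14(v+|m|^2),\label{u1}\\
|m|&=4\Big|\int h\nabla\Psi\Big|\le4\sigma\sqrt p,\label{u2}\\
p-\tfrac14v&=\int h\,(y-m)\cdot\nabla\Psi\le\sigma B,\label{u3}\\
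B^2-d+\tfrac14D^2&=\lambda v+\int h|y-m|^2\Psi\le\lambda v+\sigma D+\sigma|m|\sqrt v .\label{u4}
\end{align}
We have $|m|\le2\sqrt\lambda$ by \eqref{u1}, and $\sigma D\le\frac14D^2+\sigma^2$. So \eqref{u4} yields $B^2\le C(1+n)$. Then \eqref{u1}--\eqref{u3} give
\[
1+n\le C+(1+4\sigma^2)p\le C(1+\sigma)^3\sqrt{1+n}.
\]
Hence $1+n\le C(1+\sigma^6)\le C+C\delta_0^3(1+n)$. For small $\delta_0$ it follows that $n\le C$ and $\sigma^2\le C\delta_0$, where $C$ depends only on $d$.

We may therefore assume $\sigma<\frac14$. There is an integer $j$ with $|j-n|\le\sigma$, and necessarily $j\ge k+1$. Let $\Phi_j$ be the projection of $\Phi$ on the eigenspace of $\mathcal N$ with eigenvalue $j$. The spectral theorem gives
\[
\|\Phi-\Phi_j\|_\gamma^2+\|\nabla(\Phi-\Phi_j)\|_\gamma^2\le(j+2)\|(\mathcal N-j)\Phi\|_\gamma^2\le4(j+2)\sigma^2 .
\]
Identity \eqref{u1}, applied to a general function $\phi$, implies $\big\||y|\phi\big\|_\gamma^2\le4\|\nabla\phi\|_\gamma^2+2d\|\phi\|_\gamma^2$. Thus $\big\||y|(\Phi-\Phi_j)\big\|_\gamma\le C\sigma$ as well. The function $\Phi_j^2$ is even. Moreover $\big\||y|\Phi_j\big\|_\gamma^2=(d+2j)\|\Phi_j\|_\gamma^2$, by \eqref{u1} and \eqref{u3} with $h=0$. Therefore
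\[
v\ge d+2j-C\sigma\ge d+2k+2-C\sqrt{\delta_0},
\]
which is a contradiction for small $\delta_0$.
\end{proof}

To prove Lemma \ref{obs}, we may take $\beta$ smooth, by Lemma \ref{basic}(iii). Reverse time and rename the length of the time interval $T$. We then have a smooth solution of
\[
\partial_tu=\tfrac12\Delta u+\beta\cdot\nabla u\quad\text{on }Q,
\]
and must estimate $u(T)-k\bar u(T)$, which we may assume to be nonzero. Put
\[
Y(t)=\log\|u(t)-k\bar u(t)\|_{L^2}-M^2t/2 .
\]
By the energy identity, $Y$ is nonincreasing. It is therefore finite and continuous on $[0,T]$. In the next lemma, what matters is that the exponent $5/3$ is less than $2$.

\begin{lemma}\label{logint}
Let $0<\tau\le\min(t,1)$ and $R=\tau^{-1}+Y(t-\tau)-Y(t)$. There is $C=C(d,M,T)$ such that
\[
\log\|\nabla^ku(t)\|_{L^2}\le Y(t)+CR,\qquad\int_{\T^d}\log|\nabla^ku(t,x)|\dd x\ge Y(t)-CR^{5/3}.
\]
\end{lemma}

\begin{proof}
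Note that $R\ge1$. The first bound is clear for $k=0$. For $k=1$, the energy inequalities
\[
\tfrac{\mathrm d}{\mathrm dt}\|u-\bar u\|_2^2\le-\tfrac12\|\nabla u\|_2^2+2M^2\|u-\bar u\|_2^2,\qquad
\tfrac{\mathrm d}{\mathrm dt}\|\nabla u\|_2^2\le M^2\|\nabla u\|_2^2
\]
give $\tau\|\nabla u(t)\|_2^2\le Ce^{2Y(t-\tau)}$, which suffices.

For the second bound, let $x\in\T^d$ and $r=e^{-s}\le\sqrt\tau$, and define
\[
\Phi(y)=u(t-r^2,x+ry)-k\int u(t-r^2,x+rz)\,\gamma(\mathrm dz).
\]
The quantities $n,\sigma,v$ are now functions of $(s,x)$. The periodized Gaussian density of variance $r^2$ lies between $e^{-C/r^2}$ and $e^{C/r^2}$. Since a variance is the least mean square distance to a constant, for both values of $k$ we have
\begin{equation}\label{compare}
\big|\log\|\Phi\|_\gamma-Y(t-r^2)\big|\le Cr^{-2}.
\end{equation}
In particular $\Phi\ne0$. Also $n\ge k$, because $\Phi$ has mean zero when $k=1$.

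\smallskip\noindent\textbf{Step 1}. We vary the scale. The equation for $u$ becomes $\partial_s\Phi=-\mathcal N\Phi+Z$, where $\|Z\|_\gamma\le2Mr\|\nabla\Phi\|_\gamma$. Consequently
\begin{gather}
\partial_sn=-2\sigma^2+\frac{2\langle(\mathcal N-n)\Phi,Z\rangle_\gamma}{\|\Phi\|_\gamma^2}\le-\sigma^2+4M^2r^2n,\label{s1}\\
\big|\partial_s\log\|\Phi\|_\gamma+n\big|\le2Mr\sqrt n .\label{s2}
\end{gather}
By \eqref{s1}, $n(s',x)\le e^{2M^2}n(s,x)$ for $s'\ge s$. By \eqref{s2}, $\partial_s\log\|\Phi\|_\gamma\le-n/2+2M^2$. Let $s_0$ correspond to $r=\sqrt\tau/2$. Integrate the last inequality over $[s_0-\log2,s_0]$ and use \eqref{compare}. This gives $n(s_0,x)\le CR$, and hence
\begin{equation}\label{nbound}
n(s,x)\le CR\quad\text{for }s\ge s_0 .
\end{equation}
Dividing \eqref{s1} by $(1+n)^{1/3}$ and integrating, we get
\begin{equation}\label{drop}
\int_{s_0}^\infty\frac{\sigma^2}{(1+n)^{1/3}}\dd s\le CR^{2/3}\quad\text{for every }x .
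\end{equation}

\smallskip\noindent\textbf{Step 2}. We vary the centre $x$. Put $S=\|\Phi\|_\gamma^2$. Differentiating the Gaussian kernel gives
\[
r\nabla_xS=\int y\,\Phi^2\dd\gamma,\qquad r^2\Delta_xS=\int(|y|^2-d)\Phi^2\dd\gamma-2k\Big|\int y\,\Phi\dd\gamma\Big|^2 .
\]
Bessel's inequality gives $|\int y\Phi\dd\gamma|^2\le S$, so
\begin{equation}\label{lap}
r^2\Delta_x\log S\ge v-d-2k .
\end{equation}
Differentiating $u$ instead, and using $\|D^2\Phi\|_\gamma\le\|\mathcal N\Phi\|_\gamma$, we obtain
\begin{equation}\label{grad}
|r\nabla_x\log S|\le2\sqrt n,\qquad|r\nabla_xn|\le2\sqrt{n(n^2+\sigma^2)}+2n^{3/2}.
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,k+\frac14]$ and to $1$ on $[k+\frac12,\infty)$. Then
\[
\chi(n)\le\chi(n)\,r^2\Delta_x\log S+\frac{d+3}{\delta_0}\,\frac{\sigma^2}{(1+n)^{1/3}}.
\]
Indeed, if $\sigma^2\le\delta_0(1+n)^{1/3}$, this follows from Lemma \ref{uncert} and \eqref{lap}. Otherwise it follows from \eqref{lap} and $v\ge0$.

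Integrate this inequality over $\T^d$. The first term on the right becomes
\[
-\int_{\T^d}\chi'(n)\,(r\nabla_xn)\cdot(r\nabla_x\log S)\dd x .
\]
Where $\chi'(n)\ne0$ we have $n\le\frac32$ and $\sigma\ge\dist(n,\Z)\ge\frac14$. By \eqref{grad}, the integrand is therefore at most $C\sigma^2(1+n)^{-1/3}$ in modulus. Thus
\begin{equation}\label{avg}
\int_{\T^d}\chi(n)\dd x\le C\int_{\T^d}\frac{\sigma^2}{(1+n)^{1/3}}\dd x .
\end{equation}

\smallskip\noindent\textbf{Step 3}. The operator $(\mathcal N-k)(\mathcal N-k-1)$ is nonnegative, so $\sigma^2\ge(n-k)(k+1-n)$. Hence $n-k\le2\sigma^2$ when $n\le k+\frac12$. Together with \eqref{nbound}, this gives
\[
0\le n-k\le CR\,\chi(n)+C\sigma^2(1+n)^{-1/3}\quad\text{for }s\ge s_0 .
\]
By \eqref{avg} and \eqref{drop},
\begin{equation}\label{carleson}
\int_{s_0}^\infty\!\!\int_{\T^d}(n-k)\dd x\dd s\le CR^{5/3}.
\end{equation}
As $s\to\infty$, we have $r^{-k}\|\Phi\|_\gamma\to|\nabla^ku(t,x)|$. Therefore \eqref{s2}, \eqref{compare} and \eqref{nbound} yield
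\[
\log|\nabla^ku(t,x)|\ge Y(t)-CR-\int_{s_0}^\infty(n-k)\dd s .
\]
Integrating in $x$ and using \eqref{carleson} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{obs}]
By homogeneity, it suffices to bound $Y_0=Y(T)$ from above when $\int_E|\nabla^ku|\le1$. Let $E_t$ be the section of $E$ at time $t$. Choose $\delta\in(0,1)$, depending only on $E$, such that $\{t\ge\delta;\ |E_t|\ge\delta\}$ has measure at least $2\delta$. Then the set
\[
G=\Big\{t\in[\delta,T];\ |E_t|\ge\delta,\ \int_{E_t}|\nabla^ku(t,x)|\dd x\le\delta^{-1}\Big\}
\]
has measure at least $\delta$. For $t\in G$, Jensen's inequality on $E_t$ and on its complement gives
\[
\int_{\T^d}\log|\nabla^ku(t,x)|\dd x\le2\log\delta^{-1}+1+(1-|E_t|)\log\|\nabla^ku(t)\|_{L^2}.
\]
Combining this with Lemma \ref{logint}, we find $C_1=C_1(d,M,T,\delta)$ such that
\begin{equation}\label{key}
Y(t)\le\Big[C_1\big(\tau^{-1}+Y(t-\tau)-Y(t)\big)\Big]^{5/3},\qquad0<\tau\le\delta .
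\end{equation}
By continuity, \eqref{key} holds for all $t$ in the closure $\overline G$.

We may assume that $Y_0\ge1$ and $2C_1Y_0^{-3/5}\le\delta$. Put $\tau(t)=2C_1Y(t)^{-3/5}$, which is at most $\delta$. Then \eqref{key} gives
\[
Y(t-\tau(t))\ge Y(t)+\frac{Y(t)^{3/5}}{2C_1},\qquad t\in\overline G .
\]
Define $t^{(1)}=\max\overline G$ and $t^{(j+1)}=\max\big(\overline G\cap[0,t^{(j)}-\tau(t^{(j)})]\big)$, as long as this set is nonempty. The numbers $Y_j=Y(t^{(j)})\ge Y_0$ satisfy $Y_{j+1}\ge Y_j+Y_j^{3/5}/(2C_1)$. Since $Y$ is bounded, the procedure stops, and the intervals $[t^{(j)}-\tau(t^{(j)}),t^{(j)}]$ cover $G$. For $y\ge1$, at most $1+2C_1y^{2/5}$ of the $Y_j$ lie in $[y,2y)$. Summing over $y=2^iY_0$, $i\ge0$, we obtain
\[
\delta\le|G|\le2C_1\sum_{j\ge1}Y_j^{-3/5}\le CY_0^{-1/5}.
\]
This bounds $Y_0$ and proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKP} L. Ambrosio, B. Kirchheim, A. Pratelli, Existence of optimal transport maps for crystalline norms, Duke Math. J. 125 (2004).

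\bibitem{Ar} D. G. Aronson, Non-negative solutions of linear parabolic equations, Ann. Scuola Norm. Sup. Pisa 22 (1968).

\bibitem{CD} R. Carmona, F. Delarue, Probabilistic Theory of Mean Field Games with Applications I, Springer, 2018.

\bibitem{EMZ} L. Escauriaza, S. Montaner, C. Zhang, Analyticity of solutions to parabolic evolutions and applications, SIAM J. Math. Anal. 49 (2017); arXiv:1509.04053.

\bibitem{FP} E. A. Feinberg, A. B. Piunovskiy, Nonatomic total rewards Markov decision processes with multiple criteria, J. Math. Anal. Appl. 273 (2002).

\bibitem{FR} W. H. Fleming, R. W. Rishel, Deterministic and Stochastic Optimal Control, Springer, 1975.

\bibitem{Jo} B. F. Jones, Jr., An approximation theorem of Runge type for the heat equation, Proc. Amer. Math. Soc. 52 (1975).

\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.

\bibitem{La} D. Lacker, Limit theory for controlled McKean-Vlasov dynamics, SIAM J. Control Optim. 55 (2017); arXiv:1609.08064.

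\bibitem{LaS} J. P. LaSalle, The time optimal control problem, in: Contributions to the Theory of Nonlinear Oscillations V, Princeton Univ. Press, 1960.

\bibitem{LM} A. Logunov, E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, Proc. International Congress of Mathematicians, Rio de Janeiro, 2018.

\bibitem{Me} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR Sb. 72 (1992).

\bibitem{MS} V. J. Mizel, T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim. 35 (1997).

\bibitem{Neu} L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, J. Math. Anal. Appl. 7 (1963).

\bibitem{PW} K. D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013); arXiv:1109.3863.

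\bibitem{Po} C.-C. Poon, Unique continuation for parabolic equations, Comm. Partial Differential Equations 21 (1996).

\bibitem{Shao} J. Shao, Existence of optimal feedback controls for McKean-Vlasov SDEs, arXiv:2310.10950 (2023).

\bibitem{Si} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

\bibitem{WZ} M. Wang, C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811 (2026).

\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704 (2026).

\end{thebibliography}

\end{document}
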